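# Choosing the Extremes in Multi-Normex Distributions. Lower Bounds and a Stretched Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Normex distribution approximates a sum of $n$ iid heavy-tailed vectors by keeping $k$ extreme terms and replacing the others with a Gaussian vector of the same conditional mean and covariance. For $k=1$, terms ranked by a norm and tail index $\alpha\in(2,3]$, Kratz and Prokopenko bound the error over convex sets by $n^{3/\alpha-3/2+o(1)}$. We ask how far this can be improved by other orderings, which may be randomized and depend on $n$. For $k=1$ and nondegenerate laws with $2<\alpha<4$, every ordering has error at least $n^{4/\alpha-2+o(1)}$. If the law has an absolutely continuous component, we determine the error of each ordering up to constants. For such laws and $2<\alpha<3$, the known exponent is optimal for nonnegative vectors, whereas our lower bound is attained under multivariate regular variation with a fully supported spectral measure. With more extremes the barrier can disappear. For a symmetric Pareto-type law with $2<\alpha<3$ and any sufficiently large fixed $k$, we construct orderings whose total variation error is at most $\exp(-cn^{1-2/\alpha})$.

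*AMS classification:* 60F05; 60G70; 62G30; 60E10; 41A25

## 1 Introduction

**Motivation.** The normal approximation of a sum $S_n=X_1+\dots+X_n$ converges slowly when the terms have a variance but no third moment. Its rate is governed by truncated moments (Hall, 1980, 1982), and hence by the largest terms. The Normex method treats these terms separately and applies the central limit theorem (CLT) to the others. It was developed by Kratz (2014), after Csörgő, Haeusler and Mason (1988) and Zaliapin, Kagan and Schoenberg (2005).

Kratz and Prokopenko (2021), cited below as [KP], extend the method to $\mathbb R^d$. Their $d$-Normex distribution keeps the term of largest norm. Let $\varepsilon_n=n^{1/\alpha-1/2+o(1)}$ be the typical size of that term divided by $\sqrt n$, where $\alpha\in(2,3]$ is the tail index. Their Theorem 3.1 bounds the error over convex sets by $\varepsilon_n^3$, up to a slowly varying factor. On the line, Müller (2019) allows a growing number of extremes and approximates them by their limit law. For $2<\alpha<3$, his best bound is $n^{-\alpha/6}$. Higher-order approximations in related settings change the recipe. Chi (2014) matches further cumulants with a non-Gaussian remainder, and Burov (2026) uses signed combinations of convolutions.

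The recipe itself leaves one choice open, since vectors have no canonical maximum. Any norm may be used in [KP], the bound is the same for all of them, and the simulations in their Section 5 suggest that the choice is immaterial. In fact the construction makes sense for any ranking of the terms.

**Goal of the study.** We keep the Normex recipe and optimize over the ranking. For $2<\alpha<3$ and laws with a density, the results are as follows.

| Extremes kept | Law of $X$ | Error of the best ordering |
|---|---|---|
| one | regularly varying norm | between $c\varepsilon_n^4$ and $C\varepsilon_n^3$ |
| one | multivariate regularly varying, full spectral support | of order $\varepsilon_n^4$ |
| any fixed $k$ | nonnegative, regularly varying norm | of order $\varepsilon_n^3$ |
| large fixed $k$ | the symmetric law of Theorem 4.1 | at most $\exp(-c/\varepsilon_n^2)$ |

The first and last lines have a common source. The retained sum is correlated with the skewness of the remainder, and this correlation competes with the fourth cumulant of the remainder. With one extreme it can never cancel that cumulant, as we show by a sum-of-squares identity. With sufficiently many extremes it can, and all the remaining terms of the error can then be removed as well.

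**Structure of the paper.** Section 2 defines orderings and their Normex distributions. Section 3 gives the lower bounds, the matching upper bounds, and an example in which the usual norms give different rates. Section 4 presents the construction with several extremes, and Section 5 concludes. Appendix A collects facts on regular variation, and Appendix B contains the proofs.

## 2 Framework

### 2.1 Context and notations

**Assumptions –** Let $X$ be the parent vector in $\mathbb R^d$. We use two conditions.

- **(H1)** $X$ is not concentrated on a hyperplane and, for some norm, $\mathbb P(\|X\|>t)$ is regularly varying with index $-\alpha$, where $\alpha>2$.
- **(H2)** The law of $X$ has a nonzero absolutely continuous component.

Condition (H1) follows from the assumptions of [KP, Theorem 3.1]. Condition (H2) is needed only for upper bounds. With $\Sigma$ the covariance matrix of $X$, put
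$$b(t)=\inf\{x\ge0:\mathbb P(\|X\|>x)\le 1/t\},\qquad \varepsilon_n=\frac{b(n)}{\sqrt n},\qquad \xi=\frac{\Sigma^{-1/2}(X-\mathbb EX)}{\sqrt n}.$$
We write $|\cdot|$ for Euclidean norms, $\Phi$ and $\varphi$ for the standard normal cdf and density, and $c,C$ for positive constants that may change from line to line.

**Orderings –**

**Definition 2.1.** An *ordering* is a joint law of $(X,U)$ with $U$ uniform on $(0,1)$. Given iid copies $(X_i,U_i)_{i\le n}$, the *$k$ extremes* are the terms with the $k$ smallest $U_i$. Let $U_{(k)}$ be the $k$th smallest of the $U_i$. The *Normex distribution* $G_{n,k}$ is the law of the sum of the $k$ extremes and a vector which, given the extremes and $U_{(k)}=u$, is Gaussian with mean $(n-k)\mathbb E[X\mid U>u]$ and covariance $(n-k)\operatorname{Cov}(X\mid U>u)$.

Ranking by decreasing values of any Borel score, with ties broken at random, is an ordering. The score $\|X\|$ and $k=1$ give $d$-Normex. An ordering may depend on $n$ and on the law of $X$. We set
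$$\Delta_{n,k}=\sup_{B\text{ convex Borel}}|\mathbb P(S_n\in B)-G_{n,k}(B)|,$$
and write $\Delta^{TV}_{n,k}$ for the supremum over all Borel sets.

### 2.2 Preliminary results on order statistics

Put $V=nU$, $\Gamma=nU_{(k)}$ and $P(v)=\mathbb P(\Gamma\le v)$, so that
$$P'(v)=\binom{n-1}{k-1}\Big(\frac vn\Big)^{k-1}\Big(1-\frac vn\Big)^{n-k},\qquad 0<v<n.$$

**Lemma 2.1.**

*(a) Given $\Gamma=v$, the sample consists, up to relabelling, of independent terms: $k-1$ with law $\mathcal L(X\mid V<v)$, one with law $\mathcal L(X\mid V=v)$, and $n-k$ with law $\mathcal L(X\mid V>v)$.*

*(b) $\mathbb E\big[\sum_i\xi_i;\ \Gamma<v\big]=P'(v)\,n\,\mathbb E[\xi;\ V<v]$.*

Part (a) is classical; compare [KP, Lemmas 2.1 and 2.2]. Part (b) will measure the correlation between the retained sum and the remainder.

## 3 Lower bounds and optimal orderings for $d$-Normex

### 3.1 Definition

**Definition 3.1.** The *residual functional* of an ordering is $\delta_{n,k}=|T|+D$, where
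$$T=n\,\mathbb E\big[P(V)\,\xi^{\otimes3};\ |\xi|\le1\big],\qquad D=n\,\mathbb E\big[P(V)\,(|\xi|^2\wedge|\xi|^4)\big].$$

For $d=1$ and $P\equiv1$, this is the functional by which Hall (1980) describes the rate in the CLT. Here each value is weighted, essentially, by its probability of being left in the remainder.

### 3.2 Rate of convergence

**Theorem 3.1.** *Assume (H1) with $2<\alpha<4$. There are $c,C,n_0$, not depending on the ordering, such that for all $n\ge n_0$ and every ordering,*
$$\Delta_{n,1}\ge c\,\delta_{n,1}\qquad\text{and}\qquad\delta_{n,1}\ge c\,\varepsilon_n^4 .$$
*If (H2) also holds, then $\Delta^{TV}_{n,1}\le C\delta_{n,1}$.*

Here is the main point of the proof, which is given in Appendix B.2. In dimension one, after truncation, the fourth-order part of the error is a multiple of
$$n\,\mathbb E\big[P(V)\,\xi^4+4P'(V)M(V)\,\xi^3\big],\qquad M(v)=n\,\mathbb E[\xi;\ V<v].\tag{1}$$
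The second term can be negative and of the same order as the first. For $k=1$, however, $P$ is concave, and an integration by parts turns (1) into a sum of squares.

The next result identifies the best ordering, up to constants, in two broad cases. The spectral vector $\Theta$ is defined in Appendix A.

**Theorem 3.2.** *Assume (H1) and (H2) with $2<\alpha<3$, fix $k\ge1$, and let $n$ be large.*

*(a) The ordering by $\|\cdot\|$ satisfies $\Delta^{TV}_{n,k}\le C\varepsilon_n^3$.*

*(b) If $X$ has nonnegative components, every ordering satisfies $\Delta_{n,k}\ge c\,\varepsilon_n^3$.*

*(c) Suppose that $X$ is multivariate regularly varying and that every nonzero cubic form takes a positive value on the support of $\Theta$. Then some ordering, not depending on $n$, satisfies $c\,\varepsilon_n^4\le\Delta_{n,1}\le\Delta^{TV}_{n,1}\le C\varepsilon_n^4$.*

**Remark 3.1.**

(i) Part (b) covers the Pareto–Lomax and Clayton examples of [KP] when $2<\alpha<3$. For these laws, no ordering and no fixed number of extremes improves their exponent.

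(ii) Cubic forms are odd, so the condition in (c) holds whenever $\Theta$ has full support. Neither symmetry nor a second-order condition is required. For $8/3<\alpha<3$ the resulting error is $o(n^{-1/2})$, although the third moment is infinite.

(iii) The comparison with the CLT for $\alpha>3$ is left to simulations in [KP, Remark 3.1]. Let $3<\alpha<4$ and $\mathbb E(X-\mathbb EX)^{\otimes3}\ne0$. For $k=1$ we have $\mathbb E[1-P(V)]=1/(n+1)$, so integrability of $|X|^3$ gives $T=n\mathbb E\xi^{\otimes3}+o(n^{-1/2})$ uniformly over orderings. Hence $\Delta_{n,1}\ge cn^{-1/2}$, and the order of the CLT error is not improved.

### 3.3 Example: the rate depends on the norm

Let $2<\alpha<3$ and $X=R(\cos\vartheta,\sin\vartheta)$. Here $\mathbb P(R>t)=t^{-\alpha}$ for $t\ge1$, and $\vartheta$ is independent of $R$ with density $(1+\frac12\cos5\vartheta)/2\pi$. This vector is centered and its covariance matrix is scalar. For orderings by a norm, (B.9) below gives
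$$\delta_{n,1}=\big|n\,\mathbb E[P(V)\xi^{\otimes3}]\big|+O(\varepsilon_n^4).$$

Since $\mathbb E[X^{\otimes3}\mid R]=0$, the Euclidean norm gives $\Delta_{n,1}\asymp n^{4/\alpha-2}$.

Now take the $L^1$ or the $L^\infty$ norm. Put $g(\vartheta)=\|(\cos\vartheta,\sin\vartheta)\|$ and $q(x)=x_1|x|^2$. For large $t$,
$$\mathbb E\big[q(X)\,\big|\,\|X\|=t\big]=ct^3\!\int_0^{2\pi}\! g^{\alpha-3}\cos\vartheta\,(1+\tfrac12\cos5\vartheta)\,d\vartheta=\frac{ct^3}4\int_0^{2\pi}\! g^{\alpha-3}\cos4\vartheta\,d\vartheta .$$
The last integral is nonzero, because $g$ is even, $\pi/2$-periodic and strictly monotone on $[0,\pi/4]$. Thus $|T|\asymp\varepsilon_n^3$, and both norms give the slower rate $\Delta_{n,1}\asymp n^{3/\alpha-3/2}$.

## 4 Normex with several extremes

### 4.1 Rate of convergence

For $k\ge2$ the function $P$ is no longer concave. One might expect each additional extreme to gain at most a few powers of $\varepsilon_n$. The following example shows that there is no polynomial lower bound for large $k$.

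**Theorem 4.1.** *Let $2<\alpha<3$, and let $X$ be real with density $c_\alpha\max(1,|x|)^{-1-\alpha}$. For every sufficiently large fixed $k$, there is $c>0$ with the following property. For each large $n$, there is an ordering for which the characteristic functions of $S_n$ and $G_{n,k}$ coincide on $[-cn^{-1/\alpha},cn^{-1/\alpha}]$, and*
$$\Delta^{TV}_{n,k}\le\exp\big(-c\,n^{1-2/\alpha}\big).$$

The proof, in Appendix B.4, has three stages.

1. Shortly before rank $k$, we insert a block of positive values followed by its mirror image. This makes (1) negative and gives the other leading errors the same sign.
2. We cancel these errors approximately by ranking a small, positive density $\mu$ of values well after rank $k$. A second copy of $\mu$ is ranked near the top.
3. We exchange a signed density $\psi$ between the two copies, without changing any conditional mean or variance. The Normex characteristic function is then a polynomial in $\hat\psi$ at each frequency. We solve for $\hat\psi$ exactly and check that $|\psi|\le\mu$.

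### 4.2 Discussion

**Remark 4.1.**

(i) The example exists in every dimension. Append independent Gaussian coordinates that play no part in the ordering; Normex reproduces them exactly.

(ii) The gain is due to the ordering. For the same law and any fixed $k$, ranking by $|X|$ gives an error of order $\varepsilon_n^4$ (see the end of Appendix B.3).

(iii) By Theorem 3.2(b), no such example with $2<\alpha<3$ is nonnegative.

(iv) The orderings are randomized and depend on $n$, and we do not estimate the required $k$. The theorem describes what the method can achieve and is not meant as a numerical procedure.

## 5 Conclusion

The definition of the extremes determines the rate of a Normex approximation. For $2<\alpha<3$ and one extreme, changing it can improve the bound of [KP] from $\varepsilon_n^3$ to $\varepsilon_n^4$, and no further. For nonnegative vectors it cannot improve the order at all. For a two-sided Pareto-type law, a fixed number of extremes suffices for a stretched exponential error.

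We do not know the smallest $k$ for which Theorem 4.1 holds, nor whether its exponent $1-2/\alpha$ is optimal. Infinite variance and the MRV-Normex distribution of [KP] are not treated here.

## References

- Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.* 34.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.
- Burov, S. (2026). A Gaussian-remainder hierarchy for sums of random variables with big-jump statistics. arXiv:2607.12357.
- Chi, Z. (2014). Nonnormal small jump approximation of infinitely divisible distributions. *Adv. Appl. Probab.* 46. arXiv:1304.6326.
- Csörgő, S., Haeusler, E. and Mason, D. M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. *Adv. Appl. Math.* 9, 259–333.
- Hall, P. (1980). Characterizing the rate of convergence in the central limit theorem. *Ann. Probab.* 8, 1037–1048.
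- Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*. Pitman.
- Kratz, M. (2014). Normex, a new method for evaluating the distribution of aggregated heavy tailed risks. *Extremes* 17. See also arXiv:1311.0270.
- [KP] Kratz, M. and Prokopenko, E. (2021). Multi-Normex distributions for the sum of random vectors. Rates of convergence. arXiv:2107.09409.
- Müller, U. K. (2019). Refining the central limit theorem approximation via extreme value theory. *Statist. Probab. Lett.* 155. arXiv:1802.00762.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.
- Zaliapin, I. V., Kagan, Y. Y. and Schoenberg, F. P. (2005). Approximating the distribution of Pareto sums. *Pure Appl. Geophys.* 162.

## Appendix A. Regular variation

We use standard facts from Bingham, Goldie and Teugels (1989, Section 1.5). Under (H1), $b$ is regularly varying with index $1/\alpha$, and $n\mathbb P(\|X\|>tb(n))\to t^{-\alpha}$. Fix $2<a<\alpha<a'$. Potter's bounds give, for large $n$,
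$$n\,\mathbb P(|\xi|>t\varepsilon_n)\le Ct^{-a}\quad(t\ge1),\tag{A.1}$$
$$1+b(n/v)\le C\,b(n)\max(v^{-1/a},v^{-1/a'})\quad(0<v<n).\tag{A.2}$$
If $\alpha<3$, Karamata's theorem gives $\mathbb E[\|X\|^3;\|X\|\le t]\le Ct^3\,\mathbb P(\|X\|>t)$ for large $t$.

The vector $X$ is *multivariate regularly varying* if the law of $(\|X\|/t,\,X/\|X\|)$ given $\|X\|>t$ converges to that of an independent pair $(R,\Theta)$, with $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge1$. Translating $X$ does not change this limit.

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

For (a), condition on the index attaining $\Gamma$ and on the set of indices with $V_i<\Gamma$. The resulting conditions bear separately on the independent pairs $(X_i,V_i)$.

For (b), let $B$ be binomial with parameters $n-1$ and $v/n$. Then
$$\mathbb P(\Gamma<v\mid X_1,V_1)=\mathbb P(B\ge k)+\mathbf 1_{\{V_1<v\}}\mathbb P(B=k-1).$$
Since $\mathbb P(B=k-1)=P'(v)$ and $\mathbb E\xi_1=0$, the claim follows. ∎

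### B.2 Proof of Theorem 3.1

**Preliminary estimates –** We allow any fixed $k$ until stated otherwise. Throughout, $n$ is large and all bounds are uniform over orderings. Write $\varepsilon=\varepsilon_n$ and $N[\cdot]=n\mathbb E[\cdot]$, with events identified with their indicators. Functions of $v$ inside $N$ are evaluated at $V$. By affine invariance, we may compare $S=\sum\xi_i$ with its Normex version $G$. Put
$$\ell=N[|\xi|^2\wedge|\xi|^3],\qquad\eta=\sqrt\ell/\varepsilon .$$
We have $cn^{-1/2}\le\ell\le Cn^{1-p/2}$ whenever $2<p<\alpha$ and $p\le3$. Since $(\alpha-2)/\alpha<\min(\alpha-2,1)/2$, it follows that $\eta\to0$.

Integrating (A.1) and using $N[V<v]=v$ gives
$$N[|\xi|^p;V<v]\le C\varepsilon^p\,v\,(v\wedge1)^{-p/a}\quad(p=1,2),\qquad\mathbb E\max_i|\xi_i|^2\le C\varepsilon^2.\tag{B.1}$$
Also $P(v)\asymp(v\wedge1)^k$ and $vP'(v)\le CP(v)e^{-v/4}$.

Fix $\tau\in(0,1]$ and put $\xi^\tau=\xi\mathbf 1_{\{|\xi|\le\tau\}}$. For small $c$, we have $N[c\varepsilon<|\xi|\le\tau]\ge2$. As $N[V<1]=1$,
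$$N[c\varepsilon<|\xi|\le\tau,\ V\ge1]\ge1,\qquad\text{and hence}\qquad D\ge c\varepsilon^4.\tag{B.2}$$
Define $y(v)=N[\xi^\tau;V<v]\,P'(v)/P(v)$. By (B.1), $|y(v)|\le C\varepsilon(v\wedge1)^{-1/a}e^{-v/4}$. Since $a>2$,
$$P|y|^2\le C\varepsilon^2,\qquad N[P|y|^4]\le C\varepsilon^4.\tag{B.3}$$
The constants in (B.2) and (B.3) do not depend on $\tau$, once $n\ge n_0(\tau)$.

**An expansion of the error –** Let $\mathcal Rg$ denote $g$ minus its second-order Taylor polynomial at $0$.

**Lemma B.1.** *Let $f$ be a fixed function with bounded derivatives of orders $0,\dots,6$, or, under (H2), any Borel function with $|f|\le1$. Let $g$ be the convolution of $f$ with the standard Gaussian law. Then, uniformly in $f$ in the second case,*
$$\mathbb Ef(S)-\mathbb Ef(G)=N[P\,\mathcal Rg(\xi)]+\tfrac16N\big[P\,\nabla^4g(0)(y,\xi^\tau,\xi^\tau,\xi^\tau)\big]+O(\eta D).\tag{B.4}$$

*Proof.* Let $\mathcal F$ be generated by $\Gamma$ and the extremes. Put $Y=\mathbb E[S\mid\mathcal F]$ and $m=n-k$. The event $\Gamma>\log^2n$ has probability smaller than any power of $1/n$, and $\mathbb E|Y|^2\le d$. It therefore contributes negligibly to all expectations below.

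Fix $\Gamma=v\le\log^2n$. Let $\mu=\mathcal L(\xi\mid V>v)$, with mean $e_v$ and covariance $C_v$, and let $\gamma$ be the Gaussian law with these moments. By (B.1),
$$|e_v|\le C\varepsilon(1+v)/n\le C/n,\qquad|(m-1)C_v-I|\le C\varepsilon^2(1+v).\tag{B.5}$$
In particular $|Y|\le k\max_i|\xi_i|+C\varepsilon(1+\Gamma)$, so $\mathbb E|Y|^2\le C\varepsilon^2$.

We use Bergström's (1951) identity, in which products are convolutions:
$$\mu^m-\gamma^m=m\gamma^{m-1}(\mu-\gamma)+(\mu-\gamma)^2\sum_{j=0}^{m-2}(m-1-j)\,\mu^j\gamma^{m-2-j}.\tag{B.6}$$
The measure $\mu-\gamma$ annihilates quadratic polynomials, and $\int|x|^2\wedge|x|^3\,d(\mu+\gamma)\le C\ell/n$. By Taylor's formula, applied twice, a function with bounded derivatives up to order six has integral $O(\ell^2/n^2)$ against $(\mu-\gamma)^2$. For smooth $f$, the second term of (B.6) thus contributes $O(\ell^2)$.

For Borel $f$ and $j\le m/2$, the Gaussian factor supplies these derivatives. For $j>m/2$ we use (H2). Let $p$ be a bounded nonzero subdensity of $\sqrt n\,\xi$. Given $V>v$, this vector has a subdensity $p_v\le p$ with $\int(p-p_v)\le v/n$. Since $p*p$ is continuous,
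$$p_v*p_v\ge\big(p*p-2\|p\|_\infty v/n\big)_+\ge c\,p_0,$$
where $p_0$ is a fixed probability density that is the square of a smooth compactly supported function.

Pair the summands. Up to a measure of mass $Ce^{-cn}$, the law $\mu^j$ then has six convolution factors, each the law of $n^{-1/2}$ times a sum of $\lceil cn\rceil$ independent vectors of density $p_0$. The Fisher information of a sum of $r$ iid terms is at most $1/r$ times that of one term (Stam, 1959). So the density $q$ of each factor satisfies $\int|\nabla q|\le(\int|\nabla q|^2/q)^{1/2}\le C$. Placing one derivative on each factor, we again obtain $O(\ell^2)$.

The first term of (B.6) contributes $m\int\mathcal R\phi\,d(\mu-\gamma)$, where
$$\phi(x)=\int f(x+Y-e_v+x')\,\mathcal N\big(0,(m-1)C_v\big)(dx').$$
By (B.5) and Taylor's formula, $m\int\mathcal R\phi\,d\gamma=O(1/n)=O(\ell^2)$. Moreover, $m\int\mathcal R\phi\,d\mu=\frac m{n-v}N[\mathcal R\phi(\xi);V>v]$. The second and third derivatives of $\phi-g-\partial_Yg$ are bounded by $C(|Y|^2+\varepsilon^2(1+v))$. Consequently, with $Y$ held fixed inside $N$,
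$$\mathbb E[f(S)-f(G)\mid\mathcal F]=N\big[\mathcal R(g+\partial_Yg)(\xi);\,V>v\big]+O\big(\ell^2+\ell|Y|^2+\ell\varepsilon^2(1+v)\big).$$
Take expectations and apply Lemma 2.1(b). With $M(v)=N[\xi;V<v]$, we get
$$\mathbb Ef(S)-\mathbb Ef(G)=N[P\,\mathcal Rg(\xi)]+N[P'\,\mathcal R(\partial_Mg)(\xi)]+O(\eta^2\varepsilon^4).$$
Since $|P'M-Py|\le\ell/\tau^2$, the second term equals $N[P\,\mathcal R(\partial_yg)(\xi)]+O(\ell^2)$. Finally, replacing $\mathcal R(\partial_yg)(\xi)$ by its cubic Taylor term at $\xi^\tau$ costs at most
$$CN\big[P|y|\,(|\xi|^2\wedge|\xi|^4)\big]\le C(D\varepsilon^2\ell)^{1/2}\le C\eta D,$$
by the Cauchy–Schwarz inequality, (B.3) and (B.2). ∎

**Bounds for every fixed $k$ –** Take $\tau=1$. The first term of (B.4) is $\frac16\langle\nabla^3g(0),T\rangle+O(D)$. By Hölder's inequality and (B.3), the second is $O(\varepsilon D^{3/4})=O(D)$. Under (H2), this proves $\Delta^{TV}_{n,k}\le C\delta_{n,k}$.

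If $0\le f\le1$ has convex superlevel sets, then $|\mathbb Ef(S)-\mathbb Ef(G)|\le\Delta_{n,k}$. We use two families of such functions.

For $f(x)=\Phi(\langle\theta,x\rangle)$ with $|\theta|=1$, the tensor $\nabla^3g(0)$ is a fixed nonzero multiple of $\theta^{\otimes3}$. By polarization, $|T|\le C(\Delta_{n,k}+D)$.

For $f_j(x)=e^{-x_j^2/2}$, we have $g_j(x)=2^{-1/2}e^{-x_j^2/4}$ and $\sum_j\mathcal Rg_j(x)\ge c(|x|^2\wedge|x|^4)$. Hence $d\,\Delta_{n,k}\ge cD-C\varepsilon D^{3/4}$. Together, these bounds give
$$|T|\le C(\Delta_{n,k}+D),\qquad\delta_{n,k}\le C(\Delta_{n,k}+\varepsilon^4).\tag{B.7}$$

**The sum of squares –** Let now $k=1$. By (B.2) and (B.7), it remains to show that $\Delta_{n,1}\ge cD$.

Fix a coordinate $j$. Write $x=\xi_j^\tau$, $h=P'/P$ and $m(v)=N[x;V<v]$. Then $y_j=hm$ and $m'(v)=\mathbb E[x\mid V=v]$. Direct computation gives
$$x^4+4x^3y_j=(x^2+2xy_j-2y_j^2)^2+8xy_j^3-4y_j^4,$$
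$$(2Ph^3m^4)'=P\,(8m'y_j^3-4y_j^4)+6P''h^{-2}y_j^4 .$$
The function $Ph^3m^4$ vanishes at $0$, because $|m(v)|\le v$, and at $n$, because $P'(n)=0$. Since $P''\le0$, integration yields
$$Q_j:=N\big[P(x^4+4x^3y_j)\big]=N\big[P\,(x^2+2xy_j-2y_j^2)^2+6|P''|h^{-2}y_j^4\big].\tag{B.8}$$

For $v\ge1$ we have $P\ge1/2$. Also $|P''|\ge P'/2$ and $P'\le1$, so $|P''|h^{-2}\ge1/8$. On $\{V\ge1\}$ the last integrand is therefore at least $cx^4$. By (B.2), $\sum_jQ_j\ge c\varepsilon^4$.

Put $A=N[P|\xi^\tau|^4]$. Young's inequality and (B.3) give $\sum_jQ_j\ge cA-C\varepsilon^4$. A convex combination of the two bounds gives $\sum_jQ_j\ge c'A$, with $c'$ independent of $\tau$.

Finally, $\mathcal Rg_j(x)=c_0x_j^4+O(x_j^6)$, where $24c_0=\partial_j^4g_j(0)>0$. Summing (B.4) over the $f_j$ gives
$$d\,\Delta_{n,1}\ge(c_0c'-C\tau^2)A+c\,N\big[P(|\xi|^2\wedge|\xi|^4);|\xi|>\tau\big]-C_\tau\eta D .$$
Choose $\tau$ small and then $n$ large. The right side is at least $cD$. ∎

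### B.3 Proof of Theorem 3.2

Suppose that an ordering satisfies $\|X\|\le C(1+b(1/U))$. By (A.2) with $a'<3$, we have $N[P|\xi|^p]\le C\varepsilon^p$ for $p=3,4$. Thus
$$\delta_{n,k}=\big|N[P\,\xi^{\otimes3}]\big|+O(\varepsilon^4)=O(\varepsilon^3).\tag{B.9}$$
This applies to the ordering by any norm, and proves (a).

For (b), summing the components of $X$ gives a vector $\theta$ with $\langle\theta,\xi\rangle\ge c|\xi|-Cn^{-1/2}$. By (B.2), $\langle T,\theta^{\otimes3}\rangle\ge c\varepsilon^3-Cn^{-1/2}$. Since $n^{-1/2}=o(\varepsilon^3)$, the claim follows from (B.7).

For (c), we may assume $\mathbb EX=0$. For $L>1$, consider the compact convex set of symmetric tensors
$$\mathcal K_t=\big\{\mathbb E[w(X)X^{\otimes3};\ t<\|X\|\le Lt]:\ 0\le w\le1\big\}.$$
Its support function at a cubic form $q$ is
$$\mathbb E[q_+(X);\ t<\|X\|\le Lt]=t^3\,\mathbb P(\|X\|>t)\Big(\frac{\alpha(L^{3-\alpha}-1)}{3-\alpha}\,\mathbb Eq_+(\Theta)+o(1)\Big),$$
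uniformly over $|q|=1$ as $t\to\infty$. By assumption and compactness, $\inf_{|q|=1}\mathbb Eq_+(\Theta)>0$. By Karamata's bound, we can therefore fix $L$ so that $\mathcal K_t$ contains $-\mathbb E[X^{\otimes3};\|X\|\le t]$ for all large $t$.

Using independent randomization, we obtain increasing events $A_j$, $j\ge j_0$, with
$$\{\|X\|\le L^j\}\subset A_j\subset\{\|X\|\le L^{j+1}\},\qquad\mathbb E[X^{\otimes3};A_j]=0 .$$
Rank the terms by decreasing value of the first index $j$ for which $A_j$ occurs, breaking ties at random. Then $\mathbb E[X^{\otimes3}\mid U]=0$. On $A_{j+1}\setminus A_j$ we have $\|X\|\le L^{j+2}$ and $U\le\mathbb P(\|X\|>L^j)$. So (B.9) applies and gives $\delta_{n,1}=O(\varepsilon^4)$. Theorem 3.1 concludes the proof. ∎

For Remark 4.1(ii), symmetry gives $y=0$ and $T=0$. Then (B.4) yields $\Delta_{n,k}\asymp D\asymp\varepsilon^4$.

### B.4 Proof of Theorem 4.1

The auxiliary notation of B.2 and B.3 is not used here. We first fix some absolute constants, then take $k$ large, and finally take $n\ge n_0(k)$.

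**Step 1. Five blocks –** Let $W>3$, $\beta^3=W\Phi(-W)$ and $L(x)=(5x^3-3x)/2$. Let $\lambda=(\lambda_{-1},\lambda_0,\lambda_1)\in[-1,1]^3$ have sum zero. To each $w$ in one of five intervals we attach a law $\tilde\pi_w$:

- on $[-3W,-2W]$, the uniform law on $[1,2]$;
- on $[-2W,-W]$, the uniform law on $[-2,-1]$;
- on $[2i-1,2i+1]$, for $i=-1,0,1$, the density $(1+\lambda_iL(x/\beta))/(2\beta)$ on $[-\beta,\beta]$.

Let $\tilde m_j(w)$ be the $j$th moment of $\tilde\pi_w$, set to zero outside these intervals. Put $\tilde M(w)=\int_{-\infty}^w\tilde m_1$ and $\tilde\kappa(w)=\int_w^\infty\tilde m_3$. On the three central intervals, $\tilde M=0$ and $\tilde m_3=2\beta^3\lambda_i/35$.

Consider the equations
$$\int\Phi\,\tilde m_3=\int\varphi\,\tilde m_3=0.\tag{B.10}$$
They form a nonsingular affine system on the plane $\sum\lambda_i=0$. Indeed, in the homogeneous system the second equation forces $\lambda_0=0$, and the first then forces $\lambda_{\pm1}=0$. The two left intervals contribute $O(\Phi(-W))$ to (B.10), so the solution $\lambda^*$ is $O(1/W)$. At $\lambda^*$, define
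$$A_4=\int(\Phi\tilde m_4+4\varphi\tilde M\tilde m_3),\qquad A_4'=\int(\varphi\tilde m_4+4\varphi'\tilde M\tilde m_3),\qquad A_6=\int\varphi\tilde\kappa^2>0 .$$

The uniform law on $[1,2]$ has first, third and fourth moments $3/2$, $15/4$ and $31/5$. For $\Psi=\Phi$ or $\Psi=\varphi$, integration by parts gives
$$\int(\Psi\tilde m_4+4\Psi'\tilde M\tilde m_3)=-\frac{163}{10}\int_{-3W}^{-W}\Psi+45\,W\Psi(-2W)+O(\beta^4).$$
The first term is at most $-c\,\Phi(-W)/W$, and the others are of smaller order as $W\to\infty$. Fix $W$ such that $|\lambda_i^*|\le1/2$, $A_4<0$ and $A_4'<0$. We can then define positive constants $c_1,c_2,c_3$ by
$$\tfrac25c_1c_2^5=-A_4,\qquad\tfrac27c_1c_2^7=10A_6,\qquad24c_3=-A_4'.\tag{B.11}$$

**Step 2. The base ordering –** Divide all terms by $b=(c_\alpha n)^{1/\alpha}$. Then $n$ times the density of one term is $\nu_n(x)=\max(1/b,|x|)^{-1-\alpha}$, which increases to $\nu(x)=|x|^{-1-\alpha}$. An ordering amounts to a family of laws $\pi_v=\mathcal L(X/b\mid V=v)$ with $\int_0^n\pi_v\,dv=\nu_n$.

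Set
$$y=k^{-3/(5\alpha)},\qquad t=k^{1/4}y,\qquad\tau_j=k^{-1/2}t^j .$$
As $k\to\infty$,
$$\sqrt k\,y^\alpha\to0,\qquad k^{-1/2}t^\alpha\to0,\qquad k^{-1/\alpha}=o(k^{-1/8}y),\qquad y^4=o(\tau_j)\quad(0\le j\le6).\tag{B.12}$$
Define
$$\mu_*(x)=(\alpha+1)(\alpha+2)(\alpha+3)(\alpha+4)\max(1,|x|)^{-5-\alpha},$$
$$\mu(x)=c_1k^{-1/2}t^{-1}\mathbf 1_{\{|x|\le c_2t\}}+c_3y^4\mu_*(x),$$
and let $|\mu|=\int\mu$, which tends to $0$ as $k\to\infty$.

For $v=k+w\sqrt k$ with $w$ in one of the five intervals, let $\pi_v$ be $\tilde\pi_w$ dilated by $y$. On the two further blocks
$$I_-=[1,1+|\mu|],\qquad I_+=[2k,2k+|\mu|],$$
let $\pi_v$ have density $\mu/|\mu|$.

The total density used by these seven blocks is even and does not depend on $\lambda$. By (B.12), it is at most $\nu_n/2$. Assign the rest of $\nu_n$ to the remaining values of $v$, in decreasing order of modulus. For such $v$, the law $\pi_v$ is uniform on $\{\pm r_v\}$, where $r_v\le Cv^{-1/\alpha}$ and $C$ depends only on $\alpha$. For fixed $v$, the law $\pi_v$ does not depend on $n$ once $n$ is large. This also defines a limit family $(\pi_v)_{v>0}$, with integral $\nu$.

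Let $m_j(v)$ be the moments of $\pi_v$, and put
$$M_j(v)=\int_0^vm_j\quad(j=1,2),\qquad\kappa(v)=\int_v^\infty m_3,\qquad\Lambda_v(s)=\int_0^v\hat\pi_{v'}(s)\,dv',$$
where $\hat\pi(s)=\int e^{isx}\pi(dx)$. The function $M_1$ vanishes outside the two left blocks of Step 1. Also $M_2(v)\le Cv^{1-2/\alpha}$, because $\int_0^v\pi_{v'}dv'$ has mass $v$ and is dominated by $\nu$.

**Step 3. The equation to be solved –** Let $\psi$ be a real function such that
$$|\psi|\le\mu,\qquad\int x^j\psi(x)\,dx=0\quad(j=0,1,2).\tag{B.13}$$
Replace $\mu$ by $\mu-\psi$ on $I_-$ and by $\mu+\psi$ on $I_+$. This gives another ordering, with the same conditional means and variances.

Let $f_v$ be the characteristic function of $X/b$ given $V>v$ in the base ordering. Let $g_v$ be the Gaussian characteristic function with the same mean and variance, and let $\hat S$ be that of $S_n/b$. Define $\theta$ by $\theta(0)=0$ and $\theta'=(\mathbf 1_{I_-}-\mathbf 1_{I_+})/|\mu|$. By Lemma 2.1(a), the new Normex characteristic function is $\hat S(s)R_n(s,\hat\psi(s))$, where
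$$\hat S(s)R_n(s,u)=\int_0^nP'(v)\Big(\frac{\Lambda_v-\theta u}v\Big)^{k-1}(\hat\pi_v-\theta'u)\,g_v^{\,n-k}\,dv.\tag{B.14}$$
This is a polynomial in $u$ of degree at most $k$. We seek $\psi$ satisfying (B.13) with $R_n(s,\hat\psi(s))=1$ on an interval that does not depend on $n$.

**Step 4. The limit $n\to\infty$ –** Put $z=is$, $h(x)=e^{ix}-1-ix+x^2/2$ and
$$\omega(s)=\int h(sx)\nu(x)\,dx=C_\alpha|s|^\alpha,\qquad C_\alpha>0 .$$
A finite measure equal to $\nu$ outside a compact set has Fourier transform $\omega$ plus an entire function. Differentiating a smooth density of this kind four times shows that $\hat\mu_*$ is $z^4\omega$ plus an entire function.

For $\rho_0\le1$, let $\mathcal B$ be the space of continuous functions on $[-\rho_0,\rho_0]$ of the form
$$\sum_{m+j\alpha<7}a_{mj}\,z^m\omega^j+r(s),$$
where $m,j\ge0$ are integers, $r$ is $C^8$ away from $0$, and $|s^lr^{(l)}(s)|\le K|s|^7$ for $0\le l\le8$. The coefficients are unique: two exponents coincide only when $\alpha=5/2$, and the two monomials then have opposite parity. The norm is $\sum|a_{mj}|$ plus the least $K$.

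Up to an equivalent norm, $\mathcal B$ is a Banach algebra, and it contains $C^8$ continuously. If $\Psi$ is holomorphic near a compact convex set containing the range of $(F_1,\dots,F_p)$, then
$$\|\Psi(F_1,\dots,F_p)\|\le C_\Psi\big(1+\max_i\|F_i\|\big)^8.\tag{B.15}$$
To see this, expand $\Psi$ to order six at $(F_i(0))_i$. The algebra property handles the polynomial, and the chain rule handles the remainder.

Let $\mathcal I\subset\mathcal B$ be the closed ideal defined by $a_{mj}=0$ for $m\le2$. Since $2<\alpha<3$, its elements involve only the six monomials
$$z^3,\quad z^4,\quad z^5,\quad z^6,\quad z^3\omega,\quad z^4\omega.$$
Finally, for the limit family, put
$$h_v(s)=\int h(sx)\,\pi_v(dx),\qquad H_v=\int_v^\infty h_{v'}\,dv',\qquad\Pi(x)=\int_0^x\frac{r^{k-1}e^{-r}}{(k-1)!}\,dr.$$
The function $\Pi$ is entire, and
$$\Lambda_v=v+zM_1+z^2M_2/2+\omega-H_v.\tag{B.16}$$

**Lemma B.2.** *For large $k$, there is $\rho_0>0$ such that the coefficients of $R_n(s,\cdot)$ converge in $\mathcal B$, uniformly in $\lambda$, to those of*
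$$R(s,u)=\int_0^\infty e^{-H_v-\theta u}\,\partial_v\big[\Pi(\Lambda_v-\theta u)\big]\,dv .$$
*Moreover $1-R_n(\cdot,0)\in\mathcal I$, and its coefficients of $z^3$ and $z^3\omega$ are affine in $\lambda$.*

*Proof.* Constants may depend on $k$ here. Let $\sigma_n^2=\int x^2\nu_n\asymp n^{1-2/\alpha}$, and multiply (B.14) by $e^{\sigma_n^2s^2/2}$.

We have $\hat S=(1+F_n/n)^n$, where $F_n+\sigma_n^2s^2/2=\int h(sx)\nu_n(x)\,dx\to\omega$ in $\mathcal B$. Since $\|F_n\|^2/n=O(n^{1-4/\alpha})\to0$, it follows that $e^{\sigma_n^2s^2/2}\hat S\to e^\omega$ in $\mathcal B$. In particular, $\hat S$ has no zero on $[-\rho_0,\rho_0]$ for large $n$.

Next, $e^{\sigma_n^2s^2/2}g_v^{n-k}=\exp(isa_v+s^2q_v/2)$, where
$$a_v=-\frac{n-k}{n-v}M_1(v),\qquad q_v=\frac{k-v}{n-v}\sigma_n^2+\frac{n-k}{n-v}M_2(v)+\frac{a_v^2}{n-k}.$$
These tend to $-M_1(v)$ and $M_2(v)$. Both are $O(1+v)$ uniformly in $n$; for $v>n/2$, use that the remaining values are bounded by $1$. The exponential therefore has norm at most $C(1+v)^8e^{v/4}$ if $\rho_0$ is small. On the other hand, $P'(v)\le v^{k-1}e^{-v/2}$.

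For $v\ge1$, the other factors in (B.14) have coefficients of bounded norm. For $v<1$, we have $\theta=0$. There the characteristic functions $\Lambda_v/v$ and $\hat\pi_v=\cos(sr_v)$ have norms $O(v^{-4})$, because $\Lambda_v=\Lambda_1-\int_v^1\hat\pi_{v'}dv'$. By (B.15), $(\Lambda_v/v)^{k-1}\hat\pi_v$ has norm $O(v^{-32})$. For $k\ge33$, dominated convergence thus applies in $\mathcal B$, and (B.16) identifies the limit.

By Lemma 2.1(a),
$$\hat S\cdot\big(1-R_n(\cdot,0)\big)=\int_0^nP'(v)\,(\Lambda_v/v)^{k-1}\,\hat\pi_v\,\big(f_v^{\,n-k}-g_v^{\,n-k}\big)\,dv .$$
For fixed $n$ this integral converges in $\mathcal B$, again by (B.15). Outside a compact set, the law of $X/b$ given $V>v$ is a multiple of $\mu_*$. The last factor therefore lies in $\mathcal I$ and has no $z^3\omega$ term. Its $z^3$ coefficient is affine in $\lambda$, because $\lambda$ changes no first or second moment. The coefficients of $1$ and $\omega$ in the other factors do not depend on $\lambda$. ∎

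**Step 5. The limit $k\to\infty$ –** Integration by parts gives
$$1-R(s,0)=\int_0^\infty\Pi(\Lambda_v)\,e^{-H_v}\,h_v\,dv .$$
For large $k$ this integral converges in $\mathcal B$: near $0$ by (B.15) as above, and at infinity because $\|h_v\|=O(v^{-4/\alpha})$. Let $E_j$ and $E_j'$ be its coefficients of $z^j$ and $z^j\omega$. Expanding with (B.16), we find
$$6E_3=\int\Pi m_3,\qquad6E_3'=\int\Pi'm_3,\qquad24E_4=\int(\Pi m_4+4\Pi'M_1m_3),$$
$$24E_4'=\int(\Pi'm_4+4\Pi''M_1m_3)+\frac{24c_3y^4}{|\mu|}\int_{I_-\cup I_+}\Pi,$$
$$120E_5=\int\big(\Pi m_5+5\Pi'M_1m_4+10(\Pi'M_2+\Pi''M_1^2)m_3\big),$$
$$\begin{aligned}720E_6=\int\big(&\Pi m_6+6\Pi'M_1m_5+15(\Pi'M_2+\Pi''M_1^2)m_4\\&+20(\Pi'''M_1^3+3\Pi''M_1M_2-\Pi'\kappa-\Pi\kappa)\,m_3\big).\end{aligned}$$
We evaluate these over three ranges of $v$. Recall that $\tau_4=k^{1/2}y^4$, $\tau_5=k^{3/4}y^5$ and $\tau_6=ky^6$.

*The five blocks.* Stirling's formula gives $k^{j/2}\Pi^{(j)}(k+w\sqrt k)\to\Phi^{(j)}(w)$ locally uniformly. On these blocks,
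$$m_j=y^j\tilde m_j,\qquad M_1=\sqrt k\,y\tilde M,\qquad\kappa=\sqrt k\,y^3\tilde\kappa,\qquad M_2=o(k^{3/4}y^2),$$
the last by (B.12). Only these blocks contribute to $E_3$ and $E_3'$. After normalization, the system $E_3=E_3'=0$ converges to (B.10). For large $k$ it is therefore nonsingular, with a solution $\lambda(k)\to\lambda^*$, which we now use.

The contributions to $24E_4$ and $24E_4'$ are $\tau_4(A_4+o(1))$ and $y^4(A_4'+o(1))$. The contribution to $E_5$ is $O(\sqrt k\,y^5)+o(k^{3/4}y^5)=o(\tau_5)$. In $720E_6$, the last term is
$$-20\int\Pi\kappa m_3=-10\int\Pi'\kappa^2=-\tau_6(10A_6+o(1)),$$
and all the others are $o(k^{3/4}y^6)$.

*The blocks $I_\pm$.* Here $M_1$ and the odd moments vanish. Up to errors $O(e^{-ck})$, the function $\Pi$ equals $0$ on $I_-$ and $1$ on $I_+$, and its first three derivatives vanish on both. The contributions to $24E_4$, $24E_4'$ and $720E_6$ are thus
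$$\tau_4\big(\tfrac25c_1c_2^5+o(1)\big),\qquad y^4\big(24c_3+o(1)\big),\qquad\tau_6\big(\tfrac27c_1c_2^7+o(1)\big).$$

*The remaining $v$.* Again $M_1$ and the odd moments vanish, and $m_j\le Cv^{-j/\alpha}$. The moments of the gamma law bound the contributions to $E_4$, $E_4'$ and $E_6$ by $O(k^{1-4/\alpha})$, $O(k^{-4/\alpha})$ and $O(k^{1-6/\alpha})$. By (B.12), these are $o(\tau_4)$, $o(y^4)$ and $o(\tau_6)$.

Adding the three ranges and using (B.11), we obtain
$$E_3=E_3'=0,\qquad E_j=o(\tau_j)\quad(j=4,5,6),\qquad E_4'=o(y^4).\tag{B.17}$$

We also need the derivative in $u$. Since $e^{-H_v}-1\in\mathcal I$, we have, modulo $\mathcal I$,
$$-\partial_uR(s,0)\equiv\int\theta\,\partial_v\Pi(\Lambda_v)\,dv=\frac1{|\mu|}\Big(\int_{I_+}-\int_{I_-}\Big)\Pi(\Lambda_v)\,dv.\tag{B.18}$$
Its constant coefficient is $1+O(e^{-ck})$, and its coefficients of $z$, $z^2$ and $\omega$ are $O(e^{-ck})$.

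**Step 6. The exact correction –** By Lemma B.2 and nonsingularity, for large $n$ we can choose $\lambda=\lambda(k,n)\to\lambda(k)$ so that the coefficients of $z^3$ and $z^3\omega$ in $1-R_n(\cdot,0)$ vanish exactly.

By (B.18), $0$ is a simple root of the polynomial $R(0,\cdot)-1$. A simple root depends holomorphically on the coefficients. So Lemma B.2 and (B.15) give $\rho_1>0$, independent of $n$, and solutions $u_n$ of
$$R_n(s,u_n(s))=1,\qquad|s|\le\rho_1,$$
with $u_n(0)=0$. Their norms in $\mathcal B$, taken on $[-\rho_1,\rho_1]$, are bounded in $n$. Uniqueness of the root gives $u_n(-s)=\overline{u_n(s)}$.

Since $1-R_n(s,0)=O(s^4)$, we have
$$u_n(s)=\frac{1-R_n(s,0)}{\partial_uR_n(s,0)}+O(s^8).$$
Thus $u_n$ equals $e_4z^4+e_5z^5+e_6z^6+e'z^4\omega$ plus a remainder, with real coefficients. By (B.17) and (B.18), the ratios $e_j/\tau_j$ and $e'/y^4$ are as small as we wish when $k$ is large and $n\ge n_0(k)$.

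Put $e_0=\dots=e_3=0$ and
$$\psi_1(x)=e'\mu_*(x)+k^{-1/2}t^{-1}Q(x/t)\,\mathbf 1_{\{|x|\le c_2t\}}.$$
Here $Q$ is the polynomial of degree at most six for which $\int x^j\psi_1=j!\,e_j$ for $0\le j\le6$. Equivalently,
$$\int_{-c_2}^{c_2}x^jQ(x)\,dx=\frac1{\tau_j}\Big(j!\,e_j-e'\!\int x^j\mu_*\Big).$$
By (B.12), the right sides are as small as we wish, and so is $Q$ on $[-c_2,c_2]$. Hence $|\psi_1|\le\mu/2$ for all large $k$ and $n\ge n_0(k)$. From now on $k$ is fixed.

All monomial coefficients of $u_n-\hat\psi_1$ vanish. Its $l$th derivative is therefore $O(|s|^{7-l})$ for $l\le8$, uniformly in $n$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\rho\le\rho_1/2$, define the real function $\psi_2$ by
$$\hat\psi_2(s)=\chi(s/\rho)\,\big(u_n(s)-\hat\psi_1(s)\big).$$
Split $\hat\psi_2$ smoothly into dyadic pieces supported where $|s|\asymp\varrho=2^{-j}\rho$, $j\ge0$. Eight integrations by parts bound the inverse transform of such a piece by
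$$C\varrho^8(1+\varrho|x|)^{-8}\le C\varrho^{3-\alpha}(1+|x|)^{-5-\alpha}.$$
Summing over $j$ gives $|\psi_2|\le C\rho^{3-\alpha}\mu_*$. Since $\alpha<3$, we can fix $\rho$, independent of $n$, so that $|\psi_2|\le\mu/2$. The moments of $\psi_2$ of orders $0,1,2$ vanish, because $\hat\psi_2(s)=O(|s|^7)$.

Thus $\psi=\psi_1+\psi_2$ satisfies (B.13), and $\hat\psi=u_n$ on $[-\rho,\rho]$. For the resulting ordering, the rescaled Normex characteristic function equals $\hat S$ on $[-\rho,\rho]$. This proves the first assertion.

**Step 7. Total variation –** Split the rescaled Normex law as $G'+G''$, according to whether $\Gamma\le n/2$ or not. The mass of $G''$ is at most $e^{-cn}$.

For $v\le n/2$, the law of $X/b$ given $V>v$ has density at most $Cb$, hence variance at least $c/b^2$. So $|\hat G'(s)|\le\exp(-cns^2/b^2)$. The characteristic function of $X$ is square integrable, and its modulus at $s$ is at most $\exp(-c\min(s^2,1))$. Combining these bounds with the equality on $[-\rho,\rho]$, we get
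$$\int_{\mathbb R}|\hat S-\hat G'|\,ds\le\epsilon:=\exp(-cn/b^2).$$
By Fourier inversion, the densities of $S_n/b$ and $G'$ differ by at most $\epsilon$ everywhere. Both $S_n/b$ and its Normex version have second moment $\sigma_n^2\le n$. Chebyshev's inequality therefore gives, for every $x>0$,
$$\Delta^{TV}_{n,k}\le C\big(x\epsilon+nx^{-2}+e^{-cn}\big).$$
Take $x=\epsilon^{-1/2}$. Since $n/b^2\asymp n^{1-2/\alpha}$, the theorem follows. ∎
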